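# Nonconvergence and universality of nonlinearly preconditioned gradient flows on convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded gradient trajectories converge when the cost is convex, and also when it is analytic or semialgebraic. We show that under nonlinear preconditioning both principles can fail at once. We construct a convex semialgebraic cost on $\mathbb R^3$ and a strongly convex semialgebraic reference function for which every trajectory is bounded, but no trajectory starting outside one line converges. The example shows that $2$ is the critical exponent in the anisotropic gradient dominance condition. We then prove that every polynomial vector field on a sphere is reproduced exactly, in logarithmic time, by a higher-dimensional flow whose cost and dual reference function are convex polynomials. The same behavior occurs asymptotically on open sets of initial points, for the flow and for the discrete method with any constant stepsize. Our reference functions are constructed for this purpose and violate the angle condition at the origin.

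## I. Introduction

Two classical theorems guarantee that a bounded solution of $\dot x=-\nabla f(x)$ has a limit. The first assumes that $f$ is convex [2]. The second, due to Łojasiewicz [3], assumes that $f$ is analytic, and it extends to semialgebraic costs [4]. Most proofs of convergence of optimization iterates follow one of these two arguments.

We ask whether either theorem holds for the *nonlinearly preconditioned gradient flow*

$$\dot x(t)=-\nabla\phi^*(\nabla f(x(t))),\tag{1}$$

where $\phi^*$ is the conjugate of a convex *reference function* $\phi$. Oikonomidis, Bodard, Quan and Patrinos [1] studied (1) as the continuous-time model of the method [5]–[7]

$$x^{k+1}=x^k-\gamma\nabla\phi^*(\nabla f(x^k)).\tag{2}$$

For convex $f$ they prove that $\phi^*(\nabla f(x(t)))=O(1/t)$. If $\phi$ is also isotropic, they show that the distance to each minimizer decreases, which gives convergence of $x(t)$. Their results do not decide whether $x(t)$ converges for a general reference function.

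For analytic costs, bounded trajectories converge [8] if the *angle condition*

$$\langle y,\nabla\phi^*(y)\rangle\ge c\,\|y\|\,\|\nabla\phi^*(y)\|\tag{3}$$

holds near $y=0$ for some $c>0$. This covers isotropic reference functions, separable ones with a common even kernel, and those with $\nabla^2\phi^*(0)\succ0$. Convergence of iterates has also been studied for overparameterized linear models [9] and for an adaptive variant of (2) [10].

The closest negative results concern other dynamics or less regular data. Gradient trajectories of smooth nonconvex functions need not converge [11], and this was recently transferred to follow-the-regularized-leader [12]. Bolte and Pauwels [13] give convex counterexamples for mirror descent, the Newton flow and other methods. They interpolate infinitely many prescribed sublevel sets, which does not produce semialgebraic functions. Wang and Ning [14] give a nonconvergent example with polynomial data for continuous-time AdamW, which has additional state variables. Finally, any system with a strict Lyapunov function is a gradient system for some metric defined away from the equilibria [15]. Equation (1) is more rigid, since its velocity depends on the gradient alone, through a convex potential. To our knowledge, no bounded nonconvergent trajectory of (1) with semialgebraic data has been published.

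### A. Contribution

- Under the assumptions of [1], we construct a convex semialgebraic problem in $\mathbb R^3$ on which (1), and (2) with small stepsizes, fail to converge from every point outside a line (Theorem II.4). Gradient dominance holds there with exponent $2$, whereas any smaller exponent forces convergence.
- We prove that the flows (1) with convex polynomials $f$ and $\phi^*$ are universal: they reproduce every polynomial vector field on a sphere (Theorem III.1). The polynomials and the dimension depend on the vector field. In particular, limit sets can be circles or chaotic attractors consisting of minimizers.
- We deduce that the analogue of Thom's gradient conjecture fails for (1) and for mirror flows, even when the objective and the dual potential are strictly convex polynomials (Corollary IV.2).

Our notion of universality comes from Tao [16]. The use of polynomial fields on spheres and equivariant embeddings is inspired by Torres de Lizaur [17]. Lemma III.3 is a standard shadowing argument in the spirit of [18].

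### B. Notation

We write $f_\star=\inf f$ and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive constants. For a positive diagonal matrix $W$ and $r>0$, let $r^W=\exp(W\ln r)$. A function $g$ is *$W$-homogeneous of degree $N$* if $g(r^Wz)=r^Ng(z)$. Wherever the derivatives exist, it then satisfies

$$\nabla g(r^Wz)=r^Nr^{-W}\nabla g(z),\qquad \nabla^2g(r^Wz)=r^Nr^{-W}\nabla^2g(z)\,r^{-W}.\tag{4}$$

Thus the sign of its Hessian need only be checked at one point of each orbit $\{r^Wz:r>0\}$.

## II. Convergence and nonconvergence of trajectories

We work under the standing assumption of [1].

**Assumption II.1.** The cost $f\in\mathcal C^2(\mathbb R^n)$ is level-bounded. The reference function $\phi$ is essentially smooth, $\mu_\phi$-strongly convex and even, with $\phi\ge0=\phi(0)$.

Let $\mathcal D(x)=\langle\nabla f(x),\nabla\phi^*(\nabla f(x))\rangle$. Cocoercivity and the Fenchel–Young equality give

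$$\mathcal D\ge\mu_\phi\|\nabla\phi^*(\nabla f)\|^2,\qquad \mathcal D\ge\phi(\nabla\phi^*(\nabla f)).$$

Along (1) we have $\frac d{dt}f(x)=-\mathcal D(x)$. If $\nabla f$ is $L_f$-Lipschitz and $\gamma\le\mu_\phi/L_f$, the descent lemma gives $f(x^{k+1})\le f(x^k)-\frac\gamma2\mathcal D(x^k)$. In both cases the orbit is bounded.

Consider gradient dominance with exponent $\alpha>0$:

$$\phi(\nabla\phi^*(\nabla f(x)))\ge\mu\,(f(x)-f_\star)^\alpha.\tag{5}$$

The case $\alpha=1$ is the condition used in [1], [6]. The usual Łojasiewicz argument applies whenever $\alpha<2$.

**Proposition II.2.** *Let Assumption II.1 hold, and let (5) hold on $\{f\le f(x_0)\}$ with $\mu>0$ and $\alpha<2$. Then the solution of (1) from $x_0$ has finite length. The same is true for (2) if $\nabla f$ is $L_f$-Lipschitz and $\gamma\le\mu_\phi/L_f$.*

*Proof.* Put $e=f-f_\star$. The orbit is stationary once $e=0$. While $e>0$,

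$$\|\nabla\phi^*(\nabla f)\|\le\frac{\mathcal D}{\sqrt{\mu_\phi\mathcal D}}\le\frac{\mathcal D\,e^{-\alpha/2}}{\sqrt{\mu\mu_\phi}}.$$

Integrating or summing bounds the length by $2(\mu\mu_\phi)^{-1/2}\int_0^{e(x_0)}s^{-\alpha/2}\,ds$. ∎

The next lemma lets us ignore growth at infinity.

**Lemma II.3.** *Let $g\ge0$ be even, strictly convex and semialgebraic, with locally Lipschitz gradient, and let $R>0$. There is a function $\tilde g$ with the same properties and a globally Lipschitz gradient that equals $g$ on $\{\|y\|\le R\}$. It is $\mathcal C^2$ if $g$ is, and $\nabla\tilde g(y)$ is a linear combination of $\nabla g(y)$ and $y$.*

*Proof.* Let $\Theta$ vanish on $(-\infty,0]$ and satisfy $\Theta''(s)=(1-|s-1|)_+$. Then $\Theta(s)=s-1$ for $s\ge2$. Take $g_1=C(\|y\|^2-R^2)$, with $C$ so large that $g_1-g\ge2$ for $2R\le\|y\|\le3R$. Define $\tilde g=g+\Theta(g_1-g)$ for $\|y\|<3R$ and $\tilde g=g_1-1$ for $\|y\|>2R$. The definitions agree on the overlap.

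The map $(s,s')\mapsto s+\Theta(s'-s)$ is convex, nondecreasing in each argument, and strictly increasing when both arguments increase. Hence $\tilde g$ is strictly convex. The remaining claims follow from the formulas. ∎

If also $g(0)=0$, then $\phi=\tilde g^*$ is semialgebraic and satisfies Assumption II.1. This follows from the dualities between strict convexity and essential smoothness, and between Lipschitz gradients and strong convexity [19].

**Theorem II.4.** *There are semialgebraic functions $f,\phi$ on $\mathbb R^3$ satisfying Assumption II.1, with $f$ convex and $\nabla f$ Lipschitz, such that:*

1. *no solution of (1) starting outside the line $\{0\}^2\times\mathbb R$ converges;*
2. *the same holds for (2) whenever $0<\gamma<\mu_\phi/L_f$;*
3. *on every sublevel set, (5) holds with $\alpha=2$ and some $\mu>0$. In particular, $f(x(t))-f_\star=O(1/t)$.*

*Proof.* Write $x=(z,u)\in\mathbb R^2\times\mathbb R$, with dual variables $(y,\eta)$. We make $z$ spiral into the origin and let each turn move $u$ by an amount bounded away from zero.

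*Step 1: the planar cost.* For a small rational $\delta>0$, put

$$J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad W=I+\delta J,\quad\Omega=4I-W,$$

and $X(\theta)=A^{-1/2}(\cos\theta,\sin\theta)$. Since $\langle Az,Wz\rangle>0$ for $z\ne0$, the formula $z=r^WX(\theta)$ defines smooth polar coordinates on $\mathbb R^2\setminus\{0\}$. Set $f_0(z)=r^4/4$ and $f_0(0)=0$.

By (4), $f_0\in\mathcal C^2(\mathbb R^2)$. For $\delta=0$ it equals $\langle Az,z\rangle^2/4$. By continuity along the ellipse $X$ and by (4), its Hessian is positive definite off the origin for small $\delta$. It is also supercoercive, so $\nabla f_0$ is a diffeomorphism of the punctured plane.

Let $Y(\theta)=\nabla f_0(X(\theta))$. Then $\nabla f_0(r^WX)=r^\Omega Y$, and

$$\langle Y,WX\rangle=1,\qquad\langle Y,X'\rangle=0,\qquad Y=\frac{AX}{\langle AX,WX\rangle}.\tag{6}$$

We use $y=r^\Omega Y(\theta)$ as polar coordinates in the dual plane.

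*Step 2: the planar preconditioner.* Differentiating the first identity in (6) and using the second gives $\langle WX,Y'\rangle=-\delta\langle JX',Y\rangle$. Hence the $\pi$-periodic function

$$H(\theta):=\frac{8\langle WX,Y'\rangle}{\langle WX,\Omega Y\rangle}=-\frac{8\delta}3\langle X',JAX\rangle+O(\delta^2)$$

is $O(\delta)$ in $\mathcal C^1$. The field $JAz=(2z_1+z_2,\,-z_1-2z_2)$ has curl $-2$. By Green's theorem, the mean $\bar H$ of $H$ is therefore positive for small $\delta>0$.

Approximate $\exp\int_0^\theta(H-\bar H)$ in $\mathcal C^2$ by a $\pi$-periodic trigonometric polynomial $\Lambda$, closely enough that

$$\Lambda'/\Lambda<H\ \text{ everywhere},\qquad\|\Lambda-1\|_{\mathcal C^2}=O(\delta).\tag{7}$$

Define $\psi(r^\Omega Y(\theta))=r^8\Lambda(\theta)$ and $\psi(0)=0$. For $\delta=0$ and $\Lambda=1$ this is $\langle A^{-1}y,y\rangle^{4/3}$. As in Step 1, for small $\delta$ the function $\psi$ is $\mathcal C^2$ with positive definite Hessian off the origin. Fix such a $\delta$. Both $f_0$ and $\psi$ are even, and they are semialgebraic because $\delta$ is rational.

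The vector $U(\theta)=\nabla\psi(Y(\theta))$ satisfies $\langle U,\Omega Y\rangle=8\Lambda$ and $\langle U,Y'\rangle=\Lambda'$. If it were parallel to $WX$, we would have $\Lambda'/\Lambda=H$. Thus (7) gives

$$\det(WX(\theta),U(\theta))\ne0\quad\text{for all }\theta.\tag{8}$$

*Step 3: the third coordinate.* Let $\chi(\tau)=\tau(1-\tau^2)_+^3$. With $\theta$ the angle of $y$, define

$$g(y,\eta)=\psi(y)+\eta^2+\varepsilon\,\psi(y)\cos\theta\;\chi\big(\eta/\sqrt{\psi(y)}\big),\qquad g(0,\eta)=\eta^2.$$

This function is even, semialgebraic and $\operatorname{diag}(\Omega,4)$-homogeneous of degree $8$. Its last term vanishes near each point $(0,\eta)$ with $\eta\ne0$, so $g$ is $\mathcal C^2$ off the origin. All weights are at most $4$, so (4) shows that $g$ is $\mathcal C^1$ with locally Lipschitz gradient.

At the points $(Y(\theta),\eta)$, the last term and its first two derivatives are $O(\varepsilon)$, uniformly in $\theta$ and $\eta$. For small $\varepsilon>0$ it follows that $g\ge0$ and that $\nabla^2g\succ0$ off the $\eta$-axis. Since $g=\eta^2$ on that axis, $g$ is strictly convex.

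Let $h$ vanish on $[-1,1]$ and satisfy $h''(u)=\min\{1,(|u|-1)_+\}$. Using Lemma II.3 with $R=1$, set

$$\phi^*=\tilde g,\qquad f(z,u)=\tilde f_0(z)+h(u).$$

Then Assumption II.1 holds, $f$ is convex with Lipschitz gradient, and $\operatorname{argmin}f=\{0\}^2\times[-1,1]$.

"1": We have $\nabla_y\phi^*(0,\eta)=0$, and therefore

$$\|\nabla_y\phi^*(\nabla f(z,u))\|\le(L_f/\mu_\phi)\|z\|.\tag{9}$$

Thus $z(0)\ne0$ implies $z(t)\ne0$ for all $t$. Suppose that $x(t)$ converges. Its limit is an equilibrium, hence a minimizer. So $r\to0$, and the modifications made by Lemma II.3 are eventually inactive. By (4), the equation for $z$ becomes

$$\frac{\dot r}r\,WX+\dot\theta\,X'=-r^4\big(U+O(\varepsilon)\big).$$

For small $\varepsilon$, (8) shows that $\dot\theta$ has a fixed sign and that

$$cr^4\le|\dot\theta|\le Cr^4,\qquad|\dot r/r|\le Cr^4.\tag{10}$$

Since $\ln r\to-\infty$, we conclude that $|\theta|\to\infty$.

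Put $\tau=h'(u)/\sqrt\psi$, where $\sqrt\psi=r^4\sqrt\Lambda$. Since $|\chi'(\tau)-1|\le C|\tau|$,

$$-\dot u=r^4\sqrt\Lambda\,\big(\varepsilon\cos\theta+(2+O(\varepsilon))\tau\big).\tag{11}$$

As $u$ converges and $h'=0$ on $[-1,1]$, either $\tau\ge0$ for all large $t$ or $\tau\le0$ for all large $t$. In the first case, (10) and (11) give $-\dot u\ge c\varepsilon|\dot\theta|$ whenever $\cos\theta\ge\frac12$. In the second, $\dot u\ge c\varepsilon|\dot\theta|$ whenever $\cos\theta\le-\frac12$. Hence $u$ changes by at least a fixed amount on each of infinitely many successive time intervals, a contradiction.

"2": By (9), $z^k\ne0$ for all $k$. If $x^k$ converges, then $r_k\to0$, and for large $k$

$$r_k^{-W}z^{k+1}=X(\theta_k)-\gamma r_k^4\big(U(\theta_k)+O(\varepsilon)\big).$$

The increments of $\ln r$ and $\theta$ thus equal $\gamma$ times the derivatives above, up to $O(r_k^8)$. The increment of $u$ is exactly $\gamma\dot u$, with $\dot u$ given by (11). So $\theta_k$ is eventually monotone and unbounded, with increments tending to zero, and the same contradiction follows.

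"3": The function $\langle\nabla g(w),w\rangle-g(w)$ is continuous and homogeneous of degree $8$. It is positive for $w\ne0$ by strict convexity, so it is at least $c(\psi(y)+\eta^2)$. Near the origin it equals $\phi(\nabla\phi^*(w))$.

Moreover, $\psi(\nabla f_0)\ge cf_0^2$, and $h'(u)^2\ge h(u)^2$ for $|u|\le2$. This proves (5) with $\alpha=2$ near $\operatorname{argmin}f$, and compactness extends it to any sublevel set. The rate follows from $\frac d{dt}f\le-\mu f^2$. ∎

*Remark II.5.* The rotation comes from the unequal weights. If $\delta=0$, then $H=0$, and no periodic $\Lambda$ satisfies (7). The next section uses two unequal weights to produce general dynamics.

## III. Universality for convex polynomials

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge2$. Let $V:\mathbb R^d\to\mathbb R^d$ be a polynomial map with $\langle V(p),p\rangle=0$ on $\mathbb S$. By a *$V$-orbit* we mean a solution $p:\mathbb R\to\mathbb S$ of $p'=V(p)$.

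**Theorem III.1.** *There exist $m\in\mathbb N$, $c_0>0$ and polynomials $f,\phi^*$ on $\mathbb R^m\times\mathbb R^d$ with the following properties. The cost $f$ is convex, with $\operatorname{argmin}f=\{0\}\times\mathbb R^d$. The function $\phi^*$ is strictly convex and even, with $\phi^*(0)=0$. Writing $x=(z,u)$:*

1. *For every $V$-orbit $p$, there is a bounded solution of (1) with $z(t)\to0$ and*
$$u(t)=p(c_0\ln(1+t))\quad\text{for all }t\ge0.$$
2. *Let $O\subset\mathbb S$ be nonempty and relatively open. For every initial point in some nonempty open set, $z(t)\to0$ and $u(t)-p(c_0\ln t)$ converges, for some $V$-orbit $p$ that meets $O$.*
3. *For every $\gamma>0$, statement 2 holds for the iterates (2), with $k$ in place of $t$ and an open set depending on $\gamma$.*

We first fix an embedding of $\mathbb S$ and prove two lemmas. Choose an integer $\ell\ge\max\{2,2\deg V\}$ and let

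$$E=\bigoplus_{j=0}^\ell(\mathbb R^d)^{\otimes j},\qquad\Phi(p)=(1,p,p^{\otimes2},\dots,p^{\otimes\ell}).$$

The coordinates $a_I$ of $a\in E$ are indexed by words $I$ over $\{1,\dots,d\}$. We write $a_0$ for the scalar component and $a_{[1]}$ for the component in $\mathbb R^d$.

Put $\rho=\ell+1$ and $\beta=\sum_{j\le\ell}j$. The identity $\langle\Phi(p),\Phi(\tilde p)\rangle=\sum_j\langle p,\tilde p\rangle^j$ gives, for $p\in\mathbb S$ and $\xi,\xi'\perp p$,

$$\|\Phi\|^2=\rho,\qquad\langle\Phi,D\Phi\,\xi\rangle=0,\qquad\langle D\Phi\,\xi,D\Phi\,\xi'\rangle=\beta\langle\xi,\xi'\rangle.\tag{12}$$

We take $\mathbb R^m=E\times E$, with points $z=(a,b)$. Let $X(p)=(\Phi(p),\Phi(p))$, let $M=X(\mathbb S)$, and let $T_p$ be the tangent space of $M$ at $X(p)$. Denote by $e_j$ the polynomials

$$a_0b_I-b_0a_I\ \ (|I|\ge1),\qquad a_0^{|I|-1}a_I-\prod_{i\in I}a_i\ \ (|I|\ge2),\qquad\|a_{[1]}\|^2-a_0^2,\tag{13}$$

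where the product counts letters with multiplicity. Each $e_j$ vanishes on $M$ and is homogeneous in $a$ and in $b$ separately.

**Lemma III.2.** *Let $\Sigma=\operatorname{diag}(\omega_1I,\omega_2I)$, where $\omega_1,\omega_2$ are positive integers with $|\omega_1-\omega_2|=1$. Fix $\bar\ell,q\in\mathbb N$. For every sufficiently large integer $\bar N$, the following polynomials on $E\times E$ can be chosen $\Sigma$-homogeneous of degree $\bar N$ and divisible by $(a_0b_0)^{q+2}$.*

1. *For a polynomial $\lambda$ on $\mathbb R^d$ of degree at most $\bar\ell$, a polynomial $\hat\lambda$ of prescribed parity with $\hat\lambda\circ X=\lambda$. For $\lambda=1$ it is a monomial in $a_0,b_0$.*
2. *For a polynomial map $\Xi:\mathbb R^d\to E\times E$ of degree at most $\bar\ell$ with $\Xi(p)\perp T_p$ and $\Xi(p)\perp\Sigma X(p)$ on $\mathbb S$, an even polynomial $P$ with $\nabla P\circ X=\Xi$ on $\mathbb S$.*

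*Both choices are linear in the data.*

*Proof.* "1": Replace each monomial in $p$ by the same monomial in $a_{[1]}$, multiplied by $a_0^ib_0^j$. Since the weights are coprime, every large integer equals $i\omega_1+j\omega_2$ with $i,j\ge q+2+\omega_1$. Replacing $(i,j)$ by $(i+\omega_2,j-\omega_1)$ preserves the weighted degree and changes the parity.

"2": Add $e_*=a_0^{2\omega_2}-b_0^{2\omega_1}$ to the list (13). All these polynomials are $\Sigma$-homogeneous and vanish on $M$. Their gradients at $X(p)$ are therefore orthogonal to $T_p$ and to $\Sigma X(p)$.

We subtract multiples of these gradients from $\Xi(p)$. The first family in (13) removes the entries $b_I$ with $|I|\ge1$. The second then removes the entries $a_I$ with $|I|\ge2$. All pivots equal $1$. The remainder is orthogonal to $T_p$, so its $a_{[1]}$-component $w$ equals $\langle w,p\rangle p$, which the last polynomial of (13) removes. What is left is supported on $(a_0,b_0)$ and orthogonal to $(\omega_1,\omega_2)$, so it is a multiple of $\nabla e_*$.

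Thus $\Xi=\sum_j\lambda_j\nabla e_j\circ X$ on $\mathbb S$, with $e_*$ included in the sum. The $\lambda_j$ are polynomials of bounded degree and are linear in $\Xi$. Take $P=\sum_j\hat\lambda_je_j$, choosing degrees and parities by part 1. ∎

**Lemma III.3.** *Let $F_\varepsilon:\mathbb R^m\to\mathbb R^m$ and $G_\varepsilon:\mathbb R^m\to\mathbb R^d$ be polynomial maps of bounded degree whose coefficients differ by $O(\varepsilon)$ from those of $F_0,G_0$. Suppose that on $\mathbb S$*

$$F_\varepsilon\circ X=\varepsilon\,DX\,V,\qquad G_\varepsilon\circ X=\varepsilon V,\tag{14}$$

*and that the map induced by $DF_0(X(p))$ on $\mathbb R^m/T_p$ is Hurwitz for every $p\in\mathbb S$. Let $\varphi_\sigma$ be the flow of $\varepsilon V$ on $\mathbb S$.*

*For each small $\varepsilon>0$ there are $C,\lambda,\Delta_0>0$ with the following property. Let $(Z,u)$ be locally Lipschitz on $[0,\infty)$, with $\operatorname{dist}(Z(0),M)\le\Delta\le\Delta_0$. Suppose that*

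$$\|Z'-F_\varepsilon(Z)\|+\|u'-G_\varepsilon(Z)\|\le\Delta e^{-\sigma}$$

*almost everywhere, until $\operatorname{dist}(Z,M)$ first exceeds $1$. Then there are $\bar p\in\mathbb S$ and $\bar u\in\mathbb R^d$ such that, for all $\sigma\ge0$,*

$$\|Z(\sigma)-X(\varphi_\sigma\bar p)\|+\|u(\sigma)-\varphi_\sigma\bar p-\bar u\|\le C\Delta e^{-\lambda\sigma}.$$

*Proof.* In a tubular neighborhood of $M$, write $Z=X(p)+\nu$ with $\nu\perp T_p$. Let $\mathcal A_p$ be the compression of $DF_0(X(p))$ to $T_p^\perp$, which is Hurwitz. The field $F_0$ vanishes on $M$, while $F_\varepsilon-F_0$ is tangent to $M$ and is $O(\varepsilon)$ in $\mathcal C^1$. Along $Z'=F_\varepsilon(Z)$ we therefore have

$$\nu'=\mathcal A_p\nu+O\big((\varepsilon+\|\nu\|)\|\nu\|\big),\qquad p'=O(\varepsilon+\|\nu\|).$$

The smooth function $\mathcal L(Z)=\int_0^\infty\|e^{s\mathcal A_p}\nu\|^2ds$ is comparable to $\|\nu\|^2$. Its derivative along $F_\varepsilon$ is $-\|\nu\|^2+O((\varepsilon+\|\nu\|)\|\nu\|^2)$. This is at most $-4\lambda\mathcal L$ in a smaller tube, where the tube and $\lambda\in(0,\frac12]$ do not depend on small $\varepsilon$.

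Along the perturbed curve, Young's inequality gives $\mathcal L'\le-3\lambda\mathcal L+C\Delta^2e^{-2\sigma}$. For small $\Delta_0$ the curve thus stays in the tube, and $\|\nu\|\le C\Delta e^{-\lambda\sigma}$. By (14), both $p'$ and $u'$ equal $\varepsilon V(p)+O(\Delta e^{-\lambda\sigma})$. Hence $u-p=\bar u+O(\Delta e^{-\lambda\sigma})$ for some $\bar u$.

For small $\varepsilon$ we have $\|D\varphi_s\|\le e^{\lambda|s|/2}$. Consequently, for $s\ge\sigma$,

$$\Big\|\frac d{ds}\varphi_{\sigma-s}(p(s))\Big\|\le C\Delta\,e^{\lambda(s-\sigma)/2-\lambda s}.$$

Taking $\sigma=0$ shows that $\bar p=\lim_{s\to\infty}\varphi_{-s}(p(s))$ exists. Integrating over $s\ge\sigma$ gives $\|p(\sigma)-\varphi_\sigma\bar p\|\le C\Delta e^{-\lambda\sigma}$. ∎

*Proof of Theorem III.1.* Let $W=\operatorname{diag}(I,2I)$ on $E\times E$, and let $v=\varepsilon V$. We choose the degrees $N$ and $K$ first, then a small $\delta>0$, and finally a small $\varepsilon>0$.

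*Step 1: gradients and velocities along $M$.* Define

$$U=WX-DX\,v,\qquad Y=\Big(\Phi+\beta\,(2\|v\|^2,\,2v,\,0,\dots,0),\ \ \Phi-\beta\,(\|v\|^2,\,2v,\,0,\dots,0)\Big).$$

We will arrange that $\nabla_zf(X)=Y$ and $\nabla\phi^*(Y,0)=(U,-v)$.

The entries of $v$ and the function $\|v\|^2$ have degree at most $\ell$, so they are linear functions of $\Phi$. Hence $Y=A_\varepsilon X$ for a constant block diagonal matrix $A_\varepsilon=I+O(\varepsilon)$.

Let $p\in\mathbb S$ and $\xi\perp p$. Since $v\perp p$,

$$\langle Y-X,DX\,\xi\rangle=0,\qquad\langle Y-X,WX\rangle=0.\tag{15}$$

The two blocks of $U$ begin with $U_a=(1,p-v,\dots)$ and $U_b=(2,2p-v,\dots)$. By (12),

$$\begin{aligned}\langle U_a,DY_a\,\xi\rangle&=-\beta\langle v,\xi\rangle+2\beta\big(D\|v\|^2\xi+\langle p-v,Dv\,\xi\rangle\big),\\ \langle U_b,DY_b\,\xi\rangle&=-\beta\langle v,\xi\rangle-2\beta\big(D\|v\|^2\xi+\langle2p-v,Dv\,\xi\rangle\big).\end{aligned}$$

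Their sum is $-2\beta(\langle v,\xi\rangle+\langle p,Dv\,\xi\rangle)$, which vanishes because $\langle p,v\rangle=0$ on $\mathbb S$. Together with a direct evaluation of the inner products, this gives

$$\langle U,DY\,\xi\rangle=0,\qquad\langle U_a,Y_a\rangle=\rho,\qquad\langle U_b,Y_b\rangle=2\rho.\tag{16}$$

By (12) and (16), the vector $A_\varepsilon^\top U-WX$ is orthogonal to $T_p$, to $(\Phi,0)$ and to $(0,\Phi)$. Both it and $Y-X$ are polynomial maps of degree at most $2\ell$ with coefficients $O(\varepsilon)$.

*Step 2: the cost.* Let $S_1=\|a\|^4/(4\rho)+\|b\|^2/2$, so that $\nabla S_1(X)=X$. For a large multiple $N$ of $4$, let $f_0$ be the constant multiple of $S_1^{N/4}$ with $\nabla f_0(X)=X$ on $\mathbb S$.

Apply Lemma III.2 with $\Sigma=W$ and $q=4$. By (15), it gives $P_\varepsilon$ of weighted degree $N$, with coefficients $O(\varepsilon)$ and $\nabla P_\varepsilon(X)=Y-X$. Let $\Pi=\sum_jm_je_j^2$, summed over (13), where the monomials $m_j$ from part 1 of the lemma give each term weighted degree $N$. Set

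$$f(z,u)=f_0(z)+\delta\,\Pi(z)+P_\varepsilon(z).$$

We regard $f$ as a function of $z$. Since $\nabla\Pi=0$ on $M$, we have $\nabla f(X)=Y$.

On the compact set $\{S_1=1\}$ we have $\nabla^2f_0\succeq c\operatorname{diag}(\|a\|^2I,I)$. The other two terms are divisible by $(a_0b_0)^6$, so their Hessians have norm $O((\delta+\varepsilon)|a_0b_0|^4)$ there. For small $\delta$ and $\varepsilon$, it follows that $f>0$ and $\nabla^2f\succeq0$ on $\{S_1=1\}$. By homogeneity, $f$ is convex and coercive in $z$, and vanishes only at $z=0$.

*Step 3: the reference function.* Let $\Omega=NI-W$. We denote the variable dual to $z$ by $y$, with coordinates again called $(a,b)$, and give it the weights $\Omega$. The variable $\eta$ dual to $u$ has weight $N$. Put

$$K_0=2N(N-1)(N-2),\qquad q_1=\frac{K_0}{N-1},\quad q_2=\frac{K_0}{N-2},\quad q_3=\frac{K_0}N.$$

These exponents are even and exceed $2$. Choose $c_1,c_2>0$ so that

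$$S_2=c_1\|a\|^{q_1}+c_2\|b\|^{q_2}+\|\eta\|^{q_3}$$

has gradient $(WX,0)$ at $(X,0)$. For a large multiple $K$ of $K_0$, let $g_0$ be the constant multiple of $S_2^{K/K_0}$ with the same gradient there.

Lemma III.2, with $\Sigma=\Omega$ and $q=q_2$, gives the following polynomials in $y$, all divisible by $(a_0b_0)^{q+2}$:

- an even $Q_\varepsilon$ of weighted degree $K$, with coefficients $O(\varepsilon)$ and $\nabla Q_\varepsilon(X)=A_\varepsilon^\top U-WX$;
- an even monomial $B$ in $a_0,b_0$ of weighted degree $K/2-N$, with $B(X)=1$;
- an odd map $\hat V$ of weighted degree $K/2$, with $\hat V(X)=V$.

Define

$$g=g_0+Q_\varepsilon+\varepsilon\big(B^2\|\eta\|^2-B\langle\hat V,\eta\rangle\big),\qquad\phi^*(y,\eta)=g(A_\varepsilon^{-1}y,\eta).$$

These polynomials are even and $\operatorname{diag}(\Omega,NI)$-homogeneous of degree $K$. By construction, $\nabla\phi^*(Y,0)=(U,-v)$.

We check convexity on $\{S_2=1\}$. Put $s=|a_0b_0|$. In a direction $(\dot y,\dot\eta)$, the Hessian of $g_0$ is at least $cs^q\|\dot y\|^2$, and that of $Q_\varepsilon$ is at least $-C\varepsilon s^q\|\dot y\|^2$. Since $B$ is a monomial, $s\|\nabla B\|\le C|B|$. Hence the Hessian of the bracket in the definition of $g$ is at least

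$$2B^2\|\dot\eta\|^2-C|B|s^q\|\dot\eta\|\|\dot y\|-Cs^q\|\dot y\|^2\ \ge\ -C's^q\|\dot y\|^2.$$

For small $\varepsilon$ we obtain $g>0$ and $\nabla^2g\succeq0$ on $\{S_2=1\}$. So $\phi^*$ is convex and coercive. It is strictly convex, because a polynomial that is affine on a segment is affine on the whole line.

*Step 4: rescaling.* Let $\kappa=K-N\ge1$. Take a positive solution of $\dot r=-r^{\kappa+1}$, and put $\sigma=\ln(r(0)/r)$ and $z=r^WZ$. By (4), in the time $\sigma$ equation (1) becomes

$$Z'=F_\varepsilon(Z):=WZ-\nabla_y\phi^*(\nabla f(Z),0),\qquad u'=G_\varepsilon(Z):=-\nabla_\eta\phi^*(\nabla f(Z),0).\tag{17}$$

Steps 1–3 show that these maps satisfy (14).

*Step 5: stability of $M$.* Fix $p\in\mathbb S$. At $\varepsilon=0$,

$$DF_0(X)=W-\nabla_y^2g_0(X,0)\big(\nabla^2f_0(X)+\delta\nabla^2\Pi(X)\big),\qquad\nabla^2\Pi(X)=2\sum_j\nabla e_j\nabla e_j^\top.$$

Let $\mathcal R=\operatorname{span}\{(\Phi,0),(0,\Phi)\}$. The $2\dim E-d-1$ gradients of (13) are independent, by the elimination in Lemma III.2. They are orthogonal to $T_p$ and, by separate homogeneity, to $\mathcal R$. Counting dimensions gives $\ker\nabla^2\Pi(X)=\mathcal R\oplus T_p$.

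The functions $f_0$ and $g_0(\cdot,0)$ depend only on $\|a\|$ and $\|b\|$. Their Hessians at $X$ therefore preserve $\mathcal R$, and on $\mathcal R^\perp$ they equal $I$ and $W$, respectively. Thus $DF_0(X)=-\delta W\nabla^2\Pi(X)$ on $\mathcal R^\perp$. This map is similar to a symmetric negative semidefinite matrix, and its kernel is $T_p$.

On $\mathcal R$ the linearization does not depend on $\delta$, so we compute it with $\delta=0$. For $Z=(e^{s_1}\Phi,e^{s_2}\Phi)$, the equation $Z'=F_0(Z)$ reads

$$s_1'=1-\zeta_2\,\zeta_1^{q_1-1}e^{(3q_1-4)s_1},\qquad s_2'=2-2\zeta_2\,\zeta_1^{q_2-1}e^{(q_2-2)s_2}.$$

Here $\zeta_1=(S_1(Z)/S_1(X))^{N/4-1}$, and $\zeta_2$ is the analogous factor for $g_0$. Both equal $1$ at $s_1=s_2=0$.

By homogeneity, $(1,2)$ is an eigenvector of the linearization, with eigenvalue $-\kappa$. The functional $2s_1-s_2$ is then a left eigenvector for the other eigenvalue. Evaluate it on a direction tangent to $\{S_1=S_1(X)\}$, oriented so that $s_1>0>s_2$. There $2s_1-s_2>0$, while to first order

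$$(2s_1-s_2)'=-2\big((3q_1-4)s_1-(q_2-2)s_2\big)<0.$$

So the other eigenvalue is negative too, and Lemma III.3 applies.

"1": Choose $r(0)^{-\kappa}=\kappa$, so that $\sigma=\kappa^{-1}\ln(1+t)$, and put $c_0=\varepsilon/\kappa$. By (14), $Z=X(p(\varepsilon\sigma))$ and $u=p(\varepsilon\sigma)$ solve (17). Moreover, $z=r^WZ\to0$.

"2": Fix $p_0\in O$. Apply Lemma III.3 to all initial points with $\|Z(0)-X(p_0)\|<\Delta$ and $u(0)$ arbitrary. The solutions are global, since $f$ decreases and is coercive in $z$. At $\sigma=0$ the lemma gives $\|\bar p-p_0\|\le C\Delta$, so $\bar p\in O$ for small $\Delta$. Letting $\sigma\to\infty$ gives the claim.

"3": Choose $r_0>0$ and define

$$h_k=\gamma r_k^\kappa,\qquad r_{k+1}=r_ke^{-h_k},\qquad\sigma_k=\sum_{j<k}h_j,\qquad z^k=r_k^WZ^k.$$

Then $h_k=h_0e^{-\kappa\sigma_k}$, which forces $\sigma_k\to\infty$. Since $h_{k+1}^{-1}-h_k^{-1}\to\kappa$, the sequence $\sigma_k-\kappa^{-1}\ln k$ converges. While $Z^k$ stays in a fixed bounded set, (2) becomes

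$$Z^{k+1}=e^{h_kW}\big(Z^k+h_k(F_\varepsilon(Z^k)-WZ^k)\big)=Z^k+h_kF_\varepsilon(Z^k)+O(h_k^2),$$

together with $u^{k+1}=u^k+h_kG_\varepsilon(Z^k)$. For $h_0\le1$, the piecewise linear interpolant with nodes $\sigma_k$ thus solves (17) with error at most $Ch_0e^{-\sigma}$. Take $r_0$ so small that also $Ch_0\le\Delta$, and conclude as in part 2. The limit of $\sigma_k-\kappa^{-1}\ln k$ is absorbed by a time shift of the orbit. ∎

*Remark III.4.* These polynomials do not meet the growth conditions of Assumption II.1: $f$ is not level-bounded, and $\nabla\phi^*$ is only locally Lipschitz. Adding $(\|u\|^2-R^2)_+^3$ to $f$ and applying Lemma II.3 to $\phi^*$ gives convex semialgebraic data that satisfy the assumption. For large $R$, this changes none of the solutions in part 1, nor the orbits in parts 2 and 3 with $\|u(0)\|<1$ and $r_0\le1$.

## IV. Limit sets and mirror flows

**Corollary IV.1.** *Let $V_0$ be a polynomial vector field on $\mathbb R^{d-1}$, and let $O_0$ be a nonempty open set whose forward orbits stay in a common bounded set. There are convex polynomials $f,\phi^*$ and a nonempty open set of initial points from which each solution of (1) is bounded, and its limit set consists of minimizers and is homeomorphic to the limit set of an orbit of $V_0$ starting in $O_0$. The same holds for (2), for each $\gamma>0$.*

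*Proof.* After a dilation, the forward orbits lie in the ball of radius $\frac12$. The polynomial field

$$V(\xi,s)=\big(s^2V_0(\xi),\,-s\langle\xi,V_0(\xi)\rangle\big)$$

is tangent to $\mathbb S$. On the upper hemisphere it projects to $\xi'=(1-\|\xi\|^2)V_0(\xi)$, a time change of the given flow. Apply Theorem III.1 with $O$ the lift of $O_0$. ∎

The corollary applies, for example, to the Lorenz system. The simplest case of Theorem III.1 is the rotation $V(p)=(-p_2,p_1)$, for which the limit sets are circles. Adding $(\|u\|^2-1)^2$ to $f$ preserves the solutions in part 1. Hence Łojasiewicz's theorem also fails for (1) with a polynomial $\phi^*$ and a coercive, though no longer convex, polynomial cost.

When an analytic gradient trajectory converges to $x^\star$, its secants $(x-x^\star)/\|x-x^\star\|$ converge as well. This is Thom's gradient conjecture, proved in [20]. As observed in [1], if $x$ solves (1), then $y=\nabla f(x)$ is the primal trajectory of the mirror flow with objective $\phi^*$ and mirror potential $f^*$.

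**Corollary IV.2.** *There are strictly convex coercive polynomials $f,\phi^*$, both minimized at $0$, and a solution of (1) tending to $0$ whose secants do not converge. The associated mirror trajectory also tends to $0$, and its secants do not converge either.*

*Proof.* Take the rotation field in Theorem III.1 and keep only the variable $z$, with dual reference function $\phi^*(\cdot,0)$. Both polynomials are convex and coercive, hence strictly convex. The solutions in part 1 are

$$z=(r\Phi(p),\,r^2\Phi(p)),\qquad\nabla f(z)=(r^{N-1}Y_a(p),\,r^{N-2}Y_b(p)).$$

As $r\to0$, their secants are asymptotic to $(\Phi(p),0)/\sqrt\rho$ and $(0,Y_b(p))/\|Y_b(p)\|$. Both expressions are injective in $p$, because $Y_b$ is an invertible linear image of $\Phi$ and $\|\Phi\|$ is constant. Since $p$ rotates forever, neither converges. ∎

## V. Conclusion

Convexity and algebraic structure, even together, do not ensure convergence of nonlinearly preconditioned gradient flows or of their discretizations. Nonconvergence occurs in dimension three with semialgebraic data, at the critical exponent of gradient dominance. In higher dimensions, convex polynomial data can reproduce any polynomial dynamics on a sphere. A convergence theorem for general reference functions therefore needs a further hypothesis, such as (3), or (5) with $\alpha<2$. Our examples do not decide the planar semialgebraic case, nor the case of separable reference functions whose kernels differ between coordinates.
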